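# A Short Proof of Convergence for Weighted Myriad Computation by Fixed Point Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *weighted myriad* is a robust location estimate that is commonly computed by a fixed point iteration due to Kalluri and Arce. This paper gives a short proof that the iteration converges to a stationary point of its objective function from every initial value. After the usual majorization inequality, a single induction on three-point brackets bounds the sum of all the step lengths. No subsequences or cluster sets are needed.

If the objective function has no saddle point, the iteration either terminates at a local extremum or converges to a local minimum. This is the theorem of Kalluri and Arce, who leave the hypothesis on saddle points unstated. The hypothesis is necessary for their statement to hold from every initial value, and it is satisfied by almost every input vector.

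## 1 Introduction

Impulsive noise degrades linear filters, since one outlier can move an average arbitrarily far. *Weighted myriad filters* limit this effect by replacing squared error with the logarithmic cost derived from the Cauchy distribution. The resulting objective function can have several local minima, and it has to be minimized numerically.

Kalluri and Arce [1] proposed searching for these minima by repeatedly forming a weighted mean of the samples. Their main result, Theorem 3.4 of [1], states that the iteration either terminates at a local extremum or converges to a local minimum. Their proof establishes a quantitative descent estimate, traps the iterates between adjacent maxima, identifies the limit of the objective values, and then deduces convergence of the iterates.

Laus, Pierre and Steidl [2] pointed out that this argument overlooks *saddle points*, meaning stationary points that are not extrema. For the version with a common scale and weights outside the logarithms, they gave a simpler proof of convergence to a stationary point and showed that saddle points almost never occur. Theirs is the closest earlier work. The related *mean shift* iteration has been treated by assuming finitely many stationary points [3], by a case analysis aimed at eventual monotonicity on the line [4], and by the Łojasiewicz inequality [5]. The last approach also gives summable step lengths.

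The shortest earlier route known to us is the standard cluster point argument for descent methods. After the majorization inequality, it has five steps:

1. Confine the iterates to a compact set, and bound the curvature of the majorants from below there.
2. Use convergence of the objective values to show that the steps tend to zero.
3. Pass to subsequences to show that every cluster point is stationary.
4. Show that there are finitely many stationary points.
5. Rule out several cluster points, by Ostrowski's theorem on connected cluster sets [6] or an equivalent trapping argument.

This paper replaces all five steps by one short induction, Lemma 3.2. The observation behind it is that *an iterate moves at most halfway toward any point where the objective function is at least as large*.

The ingredients are classical. The quadratic majorant is that of Huber [7, Section 7.8], and it is also used in [1]. The fact that such a majorant guarantees descent up to twice the step underlies the relaxed update of de Leeuw and Heiser [8]. Three-point brackets are familiar from golden section search [9]. Our contribution is to combine these facts into a bound on the total length of the iteration, an argument we have not seen elsewhere.

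Section 2 fixes the notation. Section 3 contains the proof, which relies on none of the works cited. Section 4 gives two exact examples, and the Appendix shows that the exceptional cases have measure zero.

## 2 The Weighted Myriad

Consider real samples $x_1,\dots,x_N$, non-negative weights $w_1,\dots,w_N$ that are not all zero, and a linearity parameter $K>0$. Samples of zero weight have no effect, so we discard them and assume that every $w_i>0$. Put

$$S_i \triangleq \frac{K}{\sqrt{w_i}},\qquad q_i(\theta)\triangleq S_i^2+(x_i-\theta)^2,\qquad P(\theta)\triangleq\prod_{i=1}^N q_i(\theta).$$

The weighted myriad is a global minimizer of the *objective function*

$$Q(\theta)\triangleq\sum_{i=1}^N\log\frac{q_i(\theta)}{S_i^2}. \tag{1}$$

This function is smooth and tends to $+\infty$ as $|\theta|\to\infty$. Its *stationary points* are the finitely many real zeros of $Q'=P'/P$. If $Q'$ changes sign at such a point, the point is a local minimum or maximum. Otherwise we call it a *saddle point*. We use this classification only to describe the limit of the iteration, and not to prove that the limit exists.

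## 3 Fixed Point Iterations

### 3.1 Fixed Point Formulation

Define

$$W(\theta)\triangleq\sum_{i=1}^N\frac1{q_i(\theta)}>0,\qquad T(\theta)\triangleq\frac1{W(\theta)}\sum_{i=1}^N\frac{x_i}{q_i(\theta)}.$$

The iteration of [1] starts from any real $\theta_0$ and sets

$$\theta_{m+1}=T(\theta_m). \tag{2}$$

The mapping $T$ is continuous. Differentiating (1) gives

$$Q'(\theta)=2W(\theta)\,\bigl(\theta-T(\theta)\bigr), \tag{3}$$

so the fixed points of $T$ are exactly the stationary points of $Q$.

### 3.2 Convergence of the Iterations

We begin with the majorization inequality, of which we need only the sign.

**Lemma 3.1** *If $T(s)\ne s$, then $Q(t)<Q(s)$ for every $t$ strictly between $s$ and $2T(s)-s$. In particular, $Q(T(s))<Q(s)$.*

*Proof:* We have $\log z\le z-1$ and $q_i(t)-q_i(s)=(t-s)(t+s-2x_i)$. Hence

$$Q(t)-Q(s)\;\le\;\sum_{i=1}^N\frac{q_i(t)-q_i(s)}{q_i(s)}\;=\;W(s)\,(t-s)\,\bigl(t+s-2T(s)\bigr). \tag{4}$$

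The right side is negative between its roots $t=s$ and $t=2T(s)-s$. ∎

Call a triple $(a,s,b)$ a *bracket* if $a<s<b$ and $Q(s)\le\min\{Q(a),Q(b)\}$. A bracket may enclose any number of stationary points.

**Lemma 3.2** *If $(a,s,b)$ is a bracket, then for every $n$ the first $n$ steps of the iteration started at $s$ have total length at most $\max\{s-a,\;b-s\}$.*

*Proof:* We use induction on $n$, for all brackets at once. There is nothing to prove if $n=0$ or $T(s)=s$. Suppose that $u\triangleq T(s)>s$, the case $u<s$ being its mirror image.

Since $b>s$ and $Q(b)\ge Q(s)$, Lemma 3.1 forces $b\ge 2u-s$, that is,

$$0<u-s\le b-u. \tag{5}$$

The same lemma gives $Q(u)<Q(s)\le Q(b)$, so $(s,u,b)$ is a bracket. By the induction hypothesis and (5), the remaining $n-1$ steps have total length at most $b-u$. Adding the first step gives at most $(u-s)+(b-u)=b-s$. ∎

**Theorem 3.1** *For every real $\theta_0$, the sequence (2) satisfies $\sum_m|\theta_{m+1}-\theta_m|<\infty$ and converges to a stationary point $\theta^*$ of $Q$. Moreover:*

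*(a) We have $\theta_{m+1}=\theta_m$ if and only if $Q'(\theta_m)=0$, and the sequence is then constant from index $m$ on.*

*(b) If $\theta_{m+1}\ne\theta_m$ for all $m$, then $\theta^*$ is not a local maximum.*

*In particular, if $Q$ has no saddle point, then $\theta^*$ is a local extremum in case (a) and a local minimum in case (b).*

*Proof:* Since $Q(\pm\infty)=+\infty$, there is a bracket $(a,\theta_0,b)$. By Lemma 3.2 the step lengths are summable, so the sequence has a limit $\theta^*$. Continuity gives $T(\theta^*)=\theta^*$, and hence $Q'(\theta^*)=0$.

Part (a) follows from (2) and (3). In case (b), Lemma 3.1 shows that $Q(\theta_m)$ decreases strictly to $Q(\theta^*)$. Thus $Q$ exceeds $Q(\theta^*)$ at points arbitrarily close to $\theta^*$, which is therefore not a local maximum. The last assertion follows from the classification in Section 2. ∎

This completes the convergence proof. The rest of the paper discusses its scope and consequences.

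**Remarks** (i) Theorem 3.4 of [1] asserts the last sentence of Theorem 3.1 without excluding saddle points. If $Q$ has a saddle point, the sequence started there terminates at a point that is not an extremum. The statement in [1] therefore holds for all initial values *if and only if* $Q$ has no saddle point. Example 1 shows that its part (b) can fail as well.

(ii) Lemma 3.2 uses nothing about $Q$ and $T$ beyond Lemma 3.1, so the proof extends to other costs. Let $Q(\theta)=\sum_i g_i((x_i-\theta)^2)$, where each $g_i$ is concave and continuously differentiable on $[0,\infty)$ with $g_i'>0$. In $W$ and $T$, replace $1/q_i(\theta)$ by $g_i'((x_i-\theta)^2)$. Then (3) still holds, and the inequality $g_i(v)-g_i(u)\le g_i'(u)(v-u)$ gives the final bound in (4). Any $a<\theta_0<b$ that are farther than $\theta_0$ from every sample form a bracket. The iteration thus converges to a stationary point, with summable steps, whether or not the stationary points are isolated. This includes the convergence statements of [2, Theorem 4.2] and [4, Theorem 1].

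The theorem in [1] also identifies which minimum is reached. Once convergence is known, this follows from a condensed form of the trapping argument in [1].

**Corollary 3.1.1** *Suppose that $Q$ has no saddle point and that case (b) holds. Let $\epsilon_0$ be the least distance between distinct stationary points, with $\epsilon_0=\infty$ if there is only one. Choose any $M$ such that $|\theta_{m+1}-\theta_m|<\epsilon_0$ for all $m\ge M$. Let $a_M<\theta_M<b_M$ be the local maxima adjacent to $\theta_M$, where a missing maximum is replaced by $-\infty$ or $+\infty$. Then $\theta_m\in(a_M,b_M)$ for all $m\ge M$, and $\theta^*$ is the unique local minimum $\theta_M^*$ in this interval.*

*Proof:* Minima and maxima alternate, beginning and ending with a minimum, so $\theta_M^*$ is the only stationary point in $(a_M,b_M)$. By (3), a step from a point of this interval is directed toward $\theta_M^*$. For $m\ge M$ it can overshoot $\theta_M^*$ only by less than $\epsilon_0$, so it stays in the interval. The limit is then a local minimum in the closure of the interval, and must be $\theta_M^*$. ∎

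Lemma 3.2 also gives an explicit bound that does not depend on $N$, $K$ or the weights.

**Corollary 3.1.2** *Let $x_{(1)}$ and $x_{(N)}$ be the smallest and largest samples, and let $R\triangleq x_{(N)}-x_{(1)}$. If $\theta_0\in[x_{(1)},x_{(N)}]$, then*

$$\sum_{m=0}^\infty|\theta_{m+1}-\theta_m|\le 2R.$$

*Proof:* If $R=0$, the sequence is constant. Otherwise put $a=x_{(1)}-R$ and $b=x_{(N)}+R$. Every sample is within $R$ of $\theta_0$ and at least $R$ away from both $a$ and $b$. Hence $(a,\theta_0,b)$ is a bracket, and $\max\{\theta_0-a,\,b-\theta_0\}\le2R$. ∎

Finally, [1] remarks without proof that termination has probability zero. The algorithms of [1] start at input samples, and the next proposition justifies the remark in that setting. Its part (a) is the counterpart of [2, Lemma 3.3] for unequal scales.

**Proposition 3.1** *Fix $N\ge2$, $K>0$ and positive weights. For Lebesgue-almost every $\mathbf x=(x_1,\dots,x_N)$, the following statements hold:*

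*(a) $Q$ has no saddle point.*

*(b) No sequence (2) started at an input sample terminates.*

*For such $\mathbf x$, each of these $N$ sequences converges to a local minimum.*

*Proof:* Parts (a) and (b) are proved in Appendix A. The last assertion then follows from Theorem 3.1. ∎

## 4 Numerical Examples

Both examples use $N=2$, $\mathbf x=(-3,6)$, $\mathbf w=(4,5)$ and $K^2=60$. Then $q_1(\theta)=\theta^2+6\theta+24$ and $q_2(\theta)=\theta^2-12\theta+48$, which give

$$P(\theta)=\theta^4-6\theta^3+1152,\qquad P'(\theta)=2\theta^2(2\theta-9),\qquad T(\theta)=\frac{3\theta(\theta+24)}{q_1(\theta)+q_2(\theta)}.$$

Thus $0$ is a saddle point, and $9/2$ is the only local minimum.

**Example 1:** Let $-24<\theta<0$. The formula above gives $T(\theta)<0$, and (3) gives $T(\theta)>\theta$. Every sequence started in $(-24,0)$ therefore increases strictly, and its limit is the saddle point $0$. This includes the sequence started at the sample $x_1=-3$. Without a hypothesis on saddle points, a non-terminating sequence need not converge to a local minimum.

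**Example 2:** Let $\theta_0=24$. Then $\theta_1=16/5$, so the first step passes over the minimum. Since $Q'(16/5)<0$, the second step reverses direction. The sequence need not be monotone, and Lemma 3.2 handles such reversals without a separate argument.

## 5 Conclusion

Convergence of the weighted myriad iteration follows from the inequality $\log z\le z-1$ and one induction. Each nonzero step produces a new bracket whose longer arm is shorter than the previous one by at least the length of the step. The step lengths are therefore summable, and the limit is a stationary point. This proves the theorem of Kalluri and Arce for every objective function (1) without saddle points, which is exactly the class for which their statement is true.

## A Proof of Proposition 3.1

We use the fact that a nonzero polynomial on $\mathbb R^N$ vanishes only on a set of measure zero.

(a) As in [2], we reduce the question to a polynomial condition on the samples. The polynomial $P'$ has degree $2N-1$ and leading coefficient $2N$. A saddle point is a multiple root of $P'$, so it forces the discriminant $D(\mathbf x)$ of $P'$ to vanish. Since $D$ is a polynomial in $\mathbf x$, it suffices to find one input with $D(\mathbf x)\ne0$.

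Take $x_k=k\lambda$ and let $\lambda\to\infty$. Then $P(k\lambda)=O(\lambda^{2N-2})$ for $1\le k\le N$, whereas $P((k\pm\frac12)\lambda)\ge(\lambda/2)^{2N}$. For large $\lambda$, each of the $N$ intervals $((k-\frac12)\lambda,(k+\frac12)\lambda)$ therefore contains a local minimum of $P$. A local maximum lies between each consecutive pair of these minima. Hence $P'$ has $2N-1$ distinct roots, and $D(\mathbf x)\neq0$.

(b) Fix $j$ and $m$, and take $\theta_0=x_j$. The difference $\theta_{m+1}-\theta_m$ is a rational function of $\mathbf x$, defined on all of $\mathbb R^N$. There are countably many pairs $(j,m)$, so it suffices to find one input at which none of these functions vanishes.

Take $\mathbf x=(0,1,\dots,1)$. Then $T=B/(A+B)$, where $A=1/q_1$ and $B=\sum_{i\ge2}1/q_i$ are positive. On $[0,1]$, $A$ is strictly decreasing and $B$ is strictly increasing. So $T$ maps $[0,1]$ injectively into $(0,1)$. Since $\theta_0\in\{0,1\}$, we have $\theta_1\ne\theta_0$. Injectivity then gives $\theta_{m+1}\ne\theta_m$ for every $m$. ∎
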